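# Logarithmic Regret on Every Interval with One Linear Optimization per Round: Strongly Convex Losses over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Using one linear optimization per round over a strongly convex set, Wan and Zhang (2021) obtained regret $O(T^{2/3})$ for convex losses and $O(\sqrt T)$ for strongly convex losses. These bounds, and the later $\widetilde O(\sqrt T)$ bound for convex losses, concern the whole horizon only. We give a deterministic algorithm with at most one oracle call per round whose regret on *every interval* $I$ is $O(\sqrt{|I|\log T})$ for convex Lipschitz losses and $O(\log T)$ for strongly convex Lipschitz losses. The constants depend on the geometry of the set, but not otherwise on the dimension. The algorithm knows the curvature of the set and an inscribed ball, which two oracle calls can find. It solves a convex program in $O(\log^2T)$ variables per round.

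With a total budget of $Q$ calls, $2\le Q\le T$, the bound for strongly convex losses becomes $O((T/Q)\log Q)$. We prove a matching lower bound for deterministic algorithms, at fixed problem constants and in dimension at least $5Q+1$.

## Introduction

In online convex optimization (OCO), a learner picks $x_t$ from a convex set $\mathcal K\subset\mathbb R^d$ in each round $t=1,\dots,T$ and then pays a convex loss $f_t(x_t)$. Its regret on an interval $I\subseteq[T]$ is

$$R(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in\mathcal K}\sum_{t\in I}f_t(u).$$

The usual, static, regret is $R([T])$. Bounds for all intervals are called adaptive regret bounds, and they certify that the learner recovers quickly when the environment changes.

Projection-free algorithms access $\mathcal K$ through linear optimization, which can be much cheaper than projection. For strongly convex $\mathcal K$, Wan and Zhang (2021) proved static regret $O(T^{2/3})$, and $O(\sqrt T)$ when the losses are strongly convex. Mhammedi (2022) lowered the first bound to $\widetilde O(\sqrt T)$ with two calls per round. Algorithms that can project achieve considerably more: $O(\sqrt{|I|\log T})$ and $O(\log T)$, respectively, on all intervals at once.

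We show that over a strongly convex set, one linear optimization per round attains these same rates. There are three results.

1. Any online learner for a Euclidean ball can be run over $\mathcal K$ with $Q$ oracle calls, $2\le Q\le T$. On every interval, the price is an additive $O((T/Q)\log Q)$ on top of its linearized regret (Theorem 1).
2. With a suitable learner for the ball and $Q=T$, this gives both adaptive rates, without knowledge of the strong convexity of the losses (Theorem 2).
3. For deterministic algorithms in high dimension, the term $(T/Q)\log Q$ is unavoidable, including its logarithm, even for strongly convex losses (Theorem 3).

| Method | Set | Losses | Calls | Regret | Scope |
|---|---|---|---|---|---|
| Wan and Zhang (2021) | s.c. | convex | 1 per round | $O(T^{2/3})$ | $[T]$ |
| Wan and Zhang (2021) | s.c. | s.c. | 1 per round | $O(\sqrt T)$ | $[T]$ |
| Mhammedi (2022) | s.c. | convex | 2 per round | $\widetilde O(\sqrt T)$ | $[T]$ |
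| Garber and Kretzu (2022) | convex | convex | $T$ in total | $O(T^{3/4})$ | all intervals |
| Wang et al. (2024) | convex | convex | $\widetilde O(T)$ in total | $\widetilde O(n^{3/4})$ | all intervals |
| This work | s.c. | convex | 1 per round | $O(\sqrt{n\log T})$ | all intervals |
| This work | s.c. | s.c. | 1 per round | $O(\log T)$ | all intervals |
| This work | s.c. | s.c. | $Q$ in total | $O((T/Q)\log Q)$ | all intervals |

Table 1: Regret with a linear optimization oracle at fixed problem constants. Here $n$ is the length of the interval and "s.c." means strongly convex.

## Related Work

Online Frank–Wolfe (Hazan and Kale 2012) has regret $O(T^{3/4})$ over general convex sets. In high dimension this is optimal for one call per round (Aggarwal 2026; Weibel et al. 2026; see also Sinha 2026). Strongly convex losses allow $O(T^{2/3})$ (Garber and Kretzu 2021; Wan and Zhang 2021).

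Curvature of the set speeds up offline Frank–Wolfe (Garber and Hazan 2015) and stabilizes follow-the-leader (Huang et al. 2016). Mhammedi (2022) combines the latter fact with restarts and parameter-free learning. We use curvature through the strong convexity of the squared gauge, as do Abernethy et al. (2018) and Molinaro (2020). We also use Nesterov's method on the dual of a proximal problem. Pokutta (2026) does this for offline projections, and Grimmer and Liu (2026) give a related accelerated method.

Adaptive regret was introduced by Hazan and Seshadhri (2009) and strengthened by Daniely, Gonen, and Shalev-Shwartz (2015), whose dyadic starting times we borrow. For the rates available with projections, see Jun et al. (2017) and Zhang et al. (2018). The projection-free adaptive bounds in Table 1 have exponent $3/4$. With a membership oracle instead, Lu et al. (2023) obtain $O(\log^2T)$ for strongly convex losses using a dimension-dependent number of calls.

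Three further ingredients come from earlier work:

- Our surrogate gradient is that of Cutkosky and Orabona (2018), applied to a changing subset of $\mathcal K$.
- Our learner for the ball is a variant of those of van Erven and Koolen (2016), Wang, Lu, and Zhang (2019) and Zhang et al. (2021).
- Interleaving two copies to spread out oracle calls appears in Aggarwal (2026). That paper and Sinha (2026) also use feasibility on indistinguishable sets to prove lower bounds.

The main new ingredient is Lemma 1. It maintains a small inner approximation of $\mathcal K$ whose cumulative error is logarithmic on every interval, using a constant number of calls per step.

## Main Results

After the preliminaries, we present the reduction and its consequences, then the subroutine behind it, and finally the lower bound.

### Preliminaries

Norms are Euclidean and $\mathbb B$ is the closed unit ball. From now on, $O(\cdot)$ hides absolute constants only.

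**Definition 1.** A function $f$ is $\lambda$-strongly convex over $\mathcal K$, for $\lambda\ge0$, if $f(u)\ge f(x)+\langle g,u-x\rangle+\frac\lambda2\|u-x\|^2$ for all $x,u\in\mathcal K$ and $g\in\partial f(x)$.

**Definition 2.** A set $\mathcal K$ is $\alpha$-strongly convex if, for all $x,y\in\mathcal K$ and $s\in[0,1]$, it contains the ball of radius $s(1-s)\frac\alpha2\|x-y\|^2$ around $sx+(1-s)y$.

**Assumption 1.** The set $\mathcal K$ is compact and $\alpha$-strongly convex, has diameter at most $D$, and contains $r\mathbb B$. The positive numbers $\alpha,D,r$ and the horizon $T$ are known.

**Assumption 2.** Each $f_t$ is convex. After playing, the learner sees some $g_t\in\partial f_t(x_t)$ with $\|g_t\|\le G$, where $G$ is known.

An oracle call at $\theta$ returns $v(\theta)\in\arg\max_{x\in\mathcal K}\langle\theta,x\rangle$. It therefore also gives $\sigma(\theta)=\langle\theta,v(\theta)\rangle$.

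The ball in Assumption 1 costs only two preliminary calls and a translation. For any $\theta\ne0$, the set contains the ball of radius $r=\alpha\|v(\theta)-v(-\theta)\|^2/8$ around the midpoint of $v(\theta)$ and $v(-\theta)$. Moreover, $r\ge\alpha^3\operatorname{diam}(\mathcal K)^4/128$ (Pokutta 2026, Lemma 2.3).

We write

$$\rho=\frac Dr\ge2,\qquad \beta=D^2+\frac D\alpha,\qquad H_0=\frac{\beta\rho^2}{r}=\Big(D+\frac1\alpha\Big)\rho^3,\qquad H=H_0\ln\rho .$$

### A Reduction to Learning over a Ball

We isolate the use of the oracle in a *covering game*. In step $\tau$, the player holds a finite set $V_\tau\subset\mathcal K$. An opponent then chooses a halfspace, given by $(p_\tau,b_\tau)$, subject to

$$\|p_\tau\|\le1,\qquad r\le b_\tau\le D,\qquad \langle p_\tau,v\rangle\le b_\tau\ \text{ for all }v\in V_\tau. \tag{1}$$

The player may then call the oracle and change its set. Its goal is that no point of $\mathcal K$ is cut off by much in total.

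**Lemma 1.** *Under Assumption 1, Algorithm 2 below plays up to $N$ steps with at most four calls per step and $|V_\tau|=O(\log^2(N+1))$. For every interval $J$ of steps and every $u\in\mathcal K$,*

$$\sum_{\tau\in J}\big(\langle p_\tau,u\rangle-b_\tau\big)\le O\big(H\log(N+1)\big).$$

Algorithm 1 rounds the proposals of a base learner to a known subset of $\mathcal K$. The supporting halfspaces at the rounded points serve as the opponent's moves.

**Algorithm 1: Learning over an inner approximation**

*Input:* a base learner $\mathcal A$ with decisions in $D\mathbb B$, and a budget $Q$.

Set $B=\lceil4T/Q\rceil$. Start two copies of Algorithm 2 with $N=Q$, call one of them current, and open an empty block of rounds. For $t=1,\dots,T$:

1. Get $y_t$ from $\mathcal A$. Let $\mathcal C_t=\operatorname{conv}(r\mathbb B\cup V)$, where $V$ is the set held by the current copy.
2. Play the point $x_t\in\mathcal C_t$ nearest to $y_t$, and observe $g_t$.
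3. Set $p_t=(y_t-x_t)/\|y_t-x_t\|$, or $p_t=0$ if $y_t=x_t$. Set $b_t=\langle p_t,x_t\rangle$.
4. Give $\mathcal A$ the gradient $h_t=g_t+3Gp_t$.
5. If $p_t\ne0$, add $t$ to the block. If the block now has $B$ rounds, give the average of its pairs $(p_t,b_t)$ to the current copy as one step. That copy makes its calls in the next four rounds, one per round. Make the other copy current and open a new block.

Line 2 does not access $\mathcal K$. It amounts to minimizing $\max\{0,\|y_t-\sum_{v\in V}\mu_vv\|-\mu_0r\}$ over probability vectors $(\mu_0,(\mu_v)_{v\in V})$. We assume that this small convex program is solved exactly.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $2\le Q\le T$. Algorithm 1 plays in $\mathcal K$, and makes at most one call per round and at most $Q$ calls in total. There is a number $\mathcal E=O(H(T/Q)\log Q)$ such that for all intervals $I$ and all $u\in\mathcal K$,*

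$$\sum_{t\in I}\langle p_t,u-x_t\rangle\le\mathcal E. \tag{2}$$

*Moreover $\|h_t\|\le4G$, and if the losses in $I$ are $\lambda$-strongly convex with $0\le\lambda\le G/D$, then*

$$\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big)\le\sum_{t\in I}\Big(\langle h_t,y_t-u\rangle-\frac\lambda2\|y_t-u\|^2\Big)+3G\mathcal E. \tag{3}$$

The sum on the right of (3) involves only the base learner. A suitable choice of that learner gives our adaptive bounds.

**Theorem 2.** *Under the conditions of Theorem 1, there is a deterministic base learner for which every interval $I$ satisfies*

$$R(I)\le O\Big(GD\sqrt{|I|\log T}+GH\frac TQ\log Q\Big).$$

*With the same learner, for every $\lambda>0$ and every interval $I$ whose losses are $\lambda$-strongly convex,*

$$R(I)\le O\Big(\frac{G^2}\lambda\log T+GH\frac TQ\log Q\Big).$$

For $Q=T$, the second bound is $O((G^2/\lambda+GH)\log T)$. The first, combined with the trivial bound $GD|I|$, gives $O(G\sqrt{DH|I|\log T})$. The case $I=[T]$ already improves the dependence on $T$ in both bounds of Wan and Zhang (2021) for strongly convex sets.

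The reduction also applies to moving comparators.

**Corollary 1.** *Under Assumptions 1 and 2 with $Q=T\ge2$, there is a base learner such that for all $u_1,\dots,u_T\in\mathcal K$, with $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$,*

$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big)\le O\Big(G\sqrt{T(D^2+HP_T\log T)}+GH\log T\Big).$$

### A Strategy for the Covering Game

Let $\gamma(u)=\inf\{s>0:u\in s\mathcal K\}$ be the gauge of $\mathcal K$. We use the conjugate pair

$$\Psi(u)=\tfrac12\big(\gamma(u)^2+1\big),\qquad \Psi^*(\theta)=\tfrac12\big(\sigma(\theta)^2-1\big).$$

We replace the halfspace of step $\tau$ by the function

$$\ell_\tau(u)=\langle p_\tau,u\rangle-b_\tau\Psi(u),\qquad u\in\mathbb R^d .$$

**Lemma 2.** *Under Assumption 1 and (1), the following hold.*

*(a) The gradient $\nabla\Psi^*(\theta)=\sigma(\theta)v(\theta)$ is $\beta$-Lipschitz. Hence $\Psi$ is $(1/\beta)$-strongly convex and $\ell_\tau$ is $(r/\beta)$-strongly concave.*

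*(b) We have $\ell_\tau\le H_0$ on $\mathbb R^d$, and $\langle p_\tau,u\rangle-b_\tau\le\ell_\tau(u)$ for $u\in\mathcal K$.*

*(c) If $v(\theta)\in V_\tau$, then $\ell_\tau(\nabla\Psi^*(\theta))\le0$.*

By (c), the player can keep a sum of the $\ell_\tau$ small by following its maximizer. Doing so at $L\approx\log N$ time scales leaves each scale one call in $L$ steps. Each scale then contributes an error of order $L$, for a total of order $L^2$.

To remove the extra factor, we also follow maximizers that are regularized toward a common anchor. Regularization of strength $\kappa$ makes the maximizer move $\kappa$ times more slowly. With acceleration, it increases the cost of an update only by about $\sqrt\kappa$. A restart rule keeps the anchor near the relevant comparator, so that the errors at different scales become summable.

**Trackers.** A tracker has a strength $\kappa\ge1$ and a period $\nu$. While alive, it receives one oracle call in every $\nu$ consecutive steps. It is started at the end of some step $a$, from a vector $\omega$ with $\|\omega\|\le1/r$ for which $v(\omega)$ is known. Its *anchor* is $w=\nabla\Psi^*(\omega)$. Define

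$$q_\tau=\frac{\sum_{s=1}^\tau s\,p_{a+s}}{\sum_{s=1}^\tau s\,b_{a+s}}\ \ (\tau\ge1),\qquad q_\tau=\omega\ \ (\tau\le0),$$

$$E_q(\pi)=\frac12\|\pi-q\|^2+\frac{\kappa-1}\beta\big(\Psi^*(\pi)-\langle w,\pi\rangle\big).$$

The function $E_q$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and each gradient costs one call.

Put $n_\kappa=\lceil3\sqrt\kappa\ln(4\kappa)\rceil$, $m=\nu(n_\kappa+1)$ and $\pi^0=\omega$. Phase $e=0,1,\dots$ consists of the steps $a+em+1,\dots,a+(e+1)m$. During phase $e$ the tracker *holds* the point $v(\pi^e)$. It spends $n_\kappa$ calls on Nesterov's method for $E_{q_{em}}$, started at $\pi^e$, and names the result $\pi^{e+1}$. The last call of the phase computes $v(\pi^{e+1})$.

**Algorithm 2: Covering with anchored trackers**

Let $L=\lceil\log_2(N+1)\rceil$. The algorithm runs in epochs. Each epoch begins with no trackers and numbers its steps $a=1,2,\dots$. In step $a$:

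1. Let $V_a$ consist of the points held by the live trackers, and receive $(p_a,b_a)$.
2. Give one call to each live fast tracker, and one to the scheduled slow tracker if it is alive.
3. Set $\omega_a=\sum_{\tau\le a}p_\tau/\sum_{\tau\le a}b_\tau$ and compute $v(\omega_a)$.
4. If $\sigma(\omega_a)\le1$, end the epoch.
5. Otherwise, for each $0\le i<L$ such that $2^i$ divides $a$, start the following trackers from $\omega_a$. Each lives for the next $6\cdot2^i$ steps, or until the epoch ends.
   - For each $0\le j<L$, a *slow* tracker of type $(i,j)$, with $\kappa=16^j$ and $\nu=12L2^j$.
   - If $a=2^{i+1}$, a *fast* tracker, with $\kappa=\nu=1$.

The slow trackers are scheduled as follows. Class $j$ owns the steps congruent to $2^j$ modulo $2^{j+1}$, and these sets of steps are disjoint. It uses them to serve $6L$ slots cyclically. The type-$(i,j)$ tracker started at $a$ occupies slot $(i,\ a/2^i \bmod 6)$ of class $j$. No two live trackers share a slot, so each has the stated period.

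The fast trackers live on the intervals $(2^{i+1},2^{i+3}]$, so at most two are alive at a time. Thus each step uses at most four calls, and $|V_a|\le6L^2+2$.

**Lemma 3.** *Let a tracker with strength $\kappa$, phase length $m$ and anchor $w$ be started at step $a$ and be alive in steps $a+1,\dots,a+n$. For all $\psi_1\ge\dots\ge\psi_n\ge0$ and $u\in\mathbb R^d$,*

$$\sum_{\tau=1}^n\tau\psi_\tau\,\ell_{a+\tau}(u)\le\frac{80H_0m}\kappa\sum_{\tau=1}^n\psi_\tau+\frac{(\kappa-1)D}{2\beta}\|u-w\|^2\sum_{\tau=1}^n\tau\psi_\tau .$$

### A Matching Lower Bound

Consider the instances satisfying Assumptions 1 and 2 with $\alpha=1/3$, $r=2/5$, $D=2$, $G=4$ and $1$-strongly convex losses. Call a learner *admissible* if, on every such instance, it plays feasible points and makes at most $Q$ calls. It learns about $\mathcal K$ only through the oracle. It may see each whole loss function after playing, and it may schedule its calls arbitrarily.

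**Theorem 3.** *Let $2\le Q\le T$ and $d\ge5Q+1$. For every deterministic admissible learner, there are an instance in this class and an interval $I$ with*

$$R(I)\ge\frac{T\ln Q}{1024\,Q}.$$

For $2\le Q\le T$ we have

$$\ln T\le\ln Q+T/Q=O\big((T/Q)\ln Q\big).\tag{4}$$

Theorems 2 and 3 therefore show that, in this class and for $d\ge5Q+1$, the deterministic minimax value of $\max_IR(I)$ is $\Theta((T/Q)\log Q)$. In this setting, regret $O(\log T)$ on all intervals requires $\Omega(T)$ calls.

## Theoretical Analysis

We first derive the upper bounds from Lemma 1. We then prove the three lemmas and the lower bound.

### Proof of Theorem 1

Feasibility follows from $\mathcal C_t\subseteq\mathcal K$. At most $T/B\le Q/4$ blocks are completed, so there are at most $Q$ calls. Since $B\ge4$, a copy finishes its calls before its set is used again, and before the other copy starts calling.

If $p_t\ne0$, the optimality of $x_t$ gives $b_t=\max_{x\in\mathcal C_t}\langle p_t,x\rangle$. As $r\mathbb B\subseteq\mathcal C_t\subseteq D\mathbb B$, the pair $(p_t,b_t)$ satisfies (1). The set $V$ is constant during a block, so the block average satisfies (1) too.

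Fix $I$ and $u$. The completed blocks contained in $I$ form an interval of steps for each copy. By Lemma 1, they contribute at most $O(BH\log(Q+1))$ to (2). Fewer than $2B$ other rounds of $I$ have $p_t\neq0$, and each contributes at most $D$. Since $B\le5T/Q$ and $D\le H$, this proves (2).

Next, $\langle p_t,y_t-x_t\rangle=\|y_t-x_t\|$ and $\|g_t\|\le G$ imply

$$\langle g_t,x_t-u\rangle+2G\|y_t-x_t\|\le\langle h_t,y_t-u\rangle+3G\langle p_t,u-x_t\rangle .$$

Also $\|y_t-u\|+\|x_t-u\|\le3D$. For $\lambda\le G/D$, it follows that

$$\frac\lambda2\|y_t-u\|^2-\frac\lambda2\|x_t-u\|^2\le\frac{3\lambda D}2\|y_t-x_t\|\le2G\|y_t-x_t\|.$$

Combine these two inequalities with $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle-\frac\lambda2\|x_t-u\|^2$. Summing over $I$ and using (2) gives (3). ∎

### Proof of Theorem 2

Put $\Gamma=4G$. Let $\eta$ range over the grid $2^{-i}/(4\Gamma D)$, $0\le i\le\lceil\log_2T\rceil$. In every round $s$, create one expert $(s,\eta)$ for each $\eta$, with weight $W=1$ and point $z=0$.

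The base learner plays $y_t=\sum W\eta z/\sum W\eta$, where the sums run over the existing experts. It then forms

$$c_t^\eta(z)=\eta\langle h_t,z-y_t\rangle+\eta^2\Gamma^2\|z-y_t\|^2 .$$

Expert $(s,\eta)$ multiplies its weight by $\exp(-c_t^\eta(z))$. It then takes a projected gradient step on $c_t^\eta$ over $D\mathbb B$, with step size $1/(2\eta^2\Gamma^2(t-s+1))$.

For $\chi=\eta\langle h_t,y_t-z\rangle$ we have $|\chi|\le1/2$, and so $\exp(-c_t^\eta(z))\le\exp(\chi-\chi^2)\le1+\chi$. The choice of $y_t$ gives $\sum W\chi=0$, so the updates never increase the total weight. At most $T^2$ experts are created. Hence the cumulative loss of each expert is always at least $-2\ln T$.

On $D\mathbb B$, the function $c_t^\eta$ is $2\eta^2\Gamma^2$-strongly convex and has gradients of norm at most $2\eta\Gamma$. For $\mu$-strongly convex losses with gradients bounded by $A$, gradient descent with steps $1/(\mu t)$ has regret at most $\frac{A^2}{2\mu}(1+\ln T)$ (Hazan, Agarwal, and Kale 2007). Here this bound equals $1+\ln T$.

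Applying both facts to expert $(\min I,\eta)$ gives $-\sum_{t\in I}c_t^\eta(u)\le Z:=1+3\ln T$. That is,

$$\sum_{t\in I}\langle h_t,y_t-u\rangle\le\eta\Gamma^2\sum_{t\in I}\|y_t-u\|^2+\frac Z\eta. \tag{5}$$

For convex losses, take the largest grid point $\eta\le\sqrt{Z/|I|}/(2\Gamma D)$. Such a point exists, and the right side of (5) is then $O(GD\sqrt{|I|Z}+GDZ)$. Now use (3) with $\lambda=0$, and (4).

For strongly convex losses, put $\lambda'=\min\{\lambda,G/D\}$. If $\lambda'<2G/(DT)$, the trivial bound $GDT$ is at most $2G^2/\lambda'$. Otherwise some grid point lies in $[\lambda'/(4\Gamma^2),\lambda'/(2\Gamma^2)]$. Then (3) and (5) give

$$R(I)\le\frac{4\Gamma^2Z}{\lambda'}+3G\mathcal E.$$

In both cases the claim follows from $G^2/\lambda'\le G^2/\lambda+GD$ and (4). ∎

### Proof of Corollary 1

Take Ader (Zhang, Lu, and Zhou 2018) as the base learner. For linear losses of norm at most $4G$ on $D\mathbb B$, it guarantees

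$$\sum_t\langle h_t,y_t-u_t\rangle\le O\big(G\sqrt{T(D^2+DP_T)}\big)$$

for all comparator sequences. By the per-round inequality in the proof of Theorem 1, it remains to bound $3G\sum_t\langle p_t,u_t-x_t\rangle$.

If $P_T=0$, apply (2). Otherwise split $[T]$ into at most $T/n+1$ intervals of length at most $n=\lceil\sqrt{T\mathcal E/P_T}\rceil$. Apply (2) to the first comparator of each interval. This gives

$$\sum_t\langle p_t,u_t-x_t\rangle\le(T/n+1)\mathcal E+(n-1)P_T\le\mathcal E+2\sqrt{T\mathcal EP_T}.$$

Finally, $\mathcal E=O(H\log T)$ and $D\le H$. ∎

### Proof of Lemma 1

The number of calls and the size of $V_\tau$ were checked after Algorithm 2. By Lemma 2(b), it suffices to bound sums of the $\ell_\tau$.

**Step 1: Reduction to one epoch.** Within an epoch, write $\ell_{(s,t]}=\sum_{s<\tau\le t}\ell_\tau$. The function $\ell_{(0,a]}$ is maximized at $w_a=\nabla\Psi^*(\omega_a)$, with value

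$$M_a=\tfrac12\big(\sigma(\omega_a)^2-1\big)\sum_{\tau\le a}b_\tau .$$

The epoch ends at the first $a$ with $M_a\le0$. A finished epoch contained in $J$ therefore contributes at most $0$. The rest of $J$ consists of at most two intervals, each inside one epoch.

Fix an epoch, and let $1,\dots,n^*$ be its steps with $M_a>0$. These are all its steps except possibly the last, which contributes at most $H_0$. Define the finite, nonnegative number

$$X=\max_{0\le s\le t\le n^*}\ \max_{u\in\mathbb R^d}\ell_{(s,t]}(u).$$

We will show that

$$\max_u\ell_{(s,t]}(u)\le X/2+O(HL)\qquad\text{for }2\le s<t\le n^*. \tag{6}$$

The first two steps contribute at most $2H_0$. So (6) implies $X\le X/2+O(HL)$, which proves the lemma.

Fix $s,t$ as in (6). Let $u$ maximize $\ell_{(s,t]}$, and put $n=\min\{s,t-s\}$.

**Step 2: The anchors are close to $u$.** Since $M_t>0$,

$$\ell_{(s,t]}(w_t)=M_t-\ell_{(0,s]}(w_t)\ge-X.$$

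The function $\ell_{(s,t]}$ is $(rn/\beta)$-strongly concave and its maximum is at most $X$. Hence $\|u-w_t\|^2\le4\beta X/(rn)$.

Similarly, for $s\le a\le t$ we have $\ell_{(0,a]}(w_t)=M_t-\ell_{(a,t]}(w_t)\ge-X$. The same argument gives $\|w_a-w_t\|^2\le4\beta X/(rn)$. Therefore

$$\|u-w_a\|^2\le\frac{16\beta X}{rn}\qquad(s\le a\le t). \tag{7}$$

**Step 3: Splitting the interval among trackers.** Let $a_0=s$, and let $a_{i+1}$ be the smallest multiple of $2^{i+1}$ strictly above $a_i$. Then $a_{i+1}-a_i\in\{2^i,2^{i+1}\}$.

Let $R_i$ be the function that is $0$ up to $a_i$, is $1$ from $a_{i+1}$ on, and is linear in between. Put $\phi_i=R_i-R_{i+1}$. This is a tent supported on $[a_i,a_{i+2}]$, and $a_{i+2}-a_i\le6\cdot2^i$.

Call $i$ *used* if $a_i<t$. On $(s,t]$, the used tents sum to $R_0$. At the integers of $(s,t]$, this equals $1$, except possibly at $s+1$, where it may be $1/2$. By Lemma 2(b),

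$$\ell_{(s,t]}(u)\le H_0+\sum_{i\text{ used}}S_i,\qquad S_i=\sum_{a_i<\tau\le t}\phi_i(\tau)\ell_\tau(u). \tag{8}$$

Since $a_i-s\ge2^i-1$, a used index satisfies $2^i\le t-s$, and so $i<L$. Algorithm 2 thus starts trackers of lifetime $6\cdot2^i$ at step $a_i$, with anchor $w_{a_i}$.

The sequence $\psi_\tau=\phi_i(a_i+\tau)/\tau$ is nonincreasing and at most $2^{-i}$. Apply Lemma 3 to any one of these trackers, up to step $\min\{t,a_{i+2}\}$, and use (7). This gives

$$S_i\le\frac{480H_0m}\kappa+48\rho(\kappa-1)\frac{2^i}nX, \tag{9}$$

where $\kappa$ and $m$ are the parameters of the chosen tracker.

**Step 4: Choosing the trackers.** The integers $l_i=a_i/2^i$ satisfy $l_0=s\ge2$ and $l_{i+1}=\lfloor l_i/2\rfloor+1$. Hence $0\le l_i-2\le(s-2)2^{-i}$.

If $l_i=2$, choose the fast tracker. It has $\kappa=1$ and $m=6$. By (9), all such indices together contribute at most $O(H_0L)$.

If $l_i\ge3$, then $2^i\le s$, and therefore $2^i\le n$. Put $k=\lfloor\log_2n\rfloor-i\ge0$, so that $2^i/n\le2^{-k}$. Let $k_0=\lceil2\log_2(400\rho)\rceil$. Choose the slow tracker of type $(i,j)$, where

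$$j=0\ \text{ if }k<k_0,\qquad j=\lfloor k/8\rfloor\ \text{ if }k\ge k_0.$$

For this tracker,

$$\frac m\kappa=\frac{12L2^j(n_{16^j}+1)}{16^j}=O\big(L(j+1)2^{-j}\big).$$

Distinct indices $i$ have distinct values of $k$. The first terms of (9) thus sum to

$$O(H_0L)\Big(k_0+8\sum_{j\ge0}(j+1)2^{-j}\Big)=O(HL).$$

The second term of (9) vanishes when $k<k_0$. For $k\ge k_0$ we have $\kappa\le2^{k/2}$, so these terms sum to at most

$$48\rho X\sum_{k\ge k_0}2^{-k/2}\le\frac{48X}{400(1-2^{-1/2})}\le\frac X2 .$$

Substituting in (8) proves (6). ∎

### Proof of Lemma 2

(a) Let $\theta\ne0$, $v=v(\theta)$ and $x\in\mathcal K$. By Definition 2, the set contains

$$sx+(1-s)v+s(1-s)\frac\alpha2\|x-v\|^2\frac{\theta}{\|\theta\|}.$$

Compare the value of $\langle\theta,\cdot\rangle$ at this point with its value at $v$, divide by $s$, and let $s\to0$. This gives $\langle\theta,v-x\rangle\ge\frac\alpha2\|\theta\|\|v-x\|^2$. In particular the maximizer is unique, so $\nabla\Psi^*(\theta)=\sigma(\theta)v(\theta)$. This formula also holds at $\theta=0$.

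Let $\|\theta\|\ge\|\theta'\|>0$ and $v'=v(\theta')$. Adding the inequalities for $\theta$ and $\theta'$ yields $\alpha\|\theta'\|\|v-v'\|\le\|\theta-\theta'\|$. Therefore

$$\|\sigma(\theta)v-\sigma(\theta')v'\|\le|\sigma(\theta)-\sigma(\theta')|\,\|v\|+\sigma(\theta')\|v-v'\|\le\Big(D^2+\frac D\alpha\Big)\|\theta-\theta'\|.$$

The case $\theta'=0$ is immediate. The remaining claims follow from the duality between smoothness and strong convexity, and from $b_\tau\ge r$.

(b) We have $\max\ell_\tau=b_\tau\Psi^*(p_\tau/b_\tau)\le D^2/(2r)\le H_0$. The second claim holds because $\Psi\le1$ on $\mathcal K$.

(c) For $\theta\ne0$, the point $v(\theta)$ is on the boundary, so $\gamma(v(\theta))=1$. Writing $\sigma=\sigma(\theta)$, we obtain

$$\ell_\tau(\sigma v(\theta))\le b_\tau\Big(\sigma-\frac{1+\sigma^2}2\Big)\le0 .$$

For $\theta=0$, the value is $-b_\tau/2$. ∎

### Proof of Lemma 3

Renumber the steps so that $a=0$. Let $\Psi_\kappa=\Psi+\frac{\kappa-1}{2\beta}\|\cdot-w\|^2$, which is $(\kappa/\beta)$-strongly convex. The maximizer $u(q)$ of $\langle q,\cdot\rangle-\Psi_\kappa$ is then $(\beta/\kappa)$-Lipschitz in $q$.

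Let $\pi(q)$ minimize $E_q$. This is a proximal map, so it is $1$-Lipschitz. Its optimality condition is

$$q=\pi(q)+\frac{\kappa-1}\beta\big(\nabla\Psi^*(\pi(q))-w\big).$$

It follows that $u(q)=\nabla\Psi^*(\pi(q))$ and $\pi(\omega)=\omega$.

**Movement of the target.** All $q_\tau$ have norm at most $1/r$. For $\tau\ge1$ and $\tau'<\tau$,

$$\|q_\tau-q_{\tau'}\|\le\frac{4\rho(\tau-\tau')}{r\tau}. \tag{10}$$

If $\tau'\le0$, this follows from the bound $2/r$. Otherwise

$$q_\tau-q_{\tau'}=\frac{\sum_{\tau'<s\le\tau}s(p_s-b_sq_{\tau'})}{\sum_{s\le\tau}sb_s}.$$

The numerator has norm at most $2\rho\tau(\tau-\tau')$, and the denominator is at least $r\tau^2/2$.

**Accuracy of the tracker.** For a $1$-strongly convex function with a $\kappa$-Lipschitz gradient, $k$ steps of Nesterov's method multiply the squared distance to the minimizer by at most $(1+\kappa)\exp(-k/\sqrt\kappa)$ (Bubeck 2015, Theorem 3.18). With $k=n_\kappa$, the distance shrinks by a factor of at least $4\kappa$.

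The errors $\epsilon_e=\|\pi^e-\pi(q_{(e-1)m})\|$ therefore satisfy $\epsilon_0=\epsilon_1=0$ and

$$\epsilon_{e+1}\le\frac{\epsilon_e+\|q_{em}-q_{(e-1)m}\|}{4\kappa}.$$

For $e\ge1$, the norm in the numerator is at most $\min\{2/r,\,4\rho/(re)\}$. Induction gives

$$\epsilon_e\le\frac1r\quad(e\ge0),\qquad\epsilon_e\le\frac{4\rho}{\kappa re}\quad(e\ge1).$$

Since $\|\pi(q_\tau)\|\le\|\omega\|+\|q_\tau-\omega\|\le3/r$, we also have $\|\pi^e\|\le4/r$.

Let step $\tau$ belong to phase $e$, and put $\hat u=\nabla\Psi^*(\pi^e)$. We have $\tau-(e-1)m\le2m$, and $\tau\le2em$ if $e\ge1$. Thus

$$\|u(q_\tau)-\hat u\|\le\frac\beta\kappa\|q_\tau-q_{(e-1)m}\|+\beta\epsilon_e\le\frac{16\beta\rho m}{\kappa r\tau}.$$

By Lemma 2(c), $\ell_\tau(\hat u)\le0$. The vector $p_\tau-b_\tau\pi^e$ is a supergradient of $\ell_\tau$ at $\hat u$, and its norm is at most $5\rho$. Hence

$$\tau\,\ell_\tau(u(q_\tau))\le\frac{80H_0m}\kappa. \tag{11}$$

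**Summation.** Let $\tilde\ell_\tau=\langle p_\tau,\cdot\rangle-b_\tau\Psi_\kappa$, so that $\tilde\ell_\tau\le\ell_\tau$. The point $u(q_\tau)$ maximizes $\sum_{s\le\tau}s\tilde\ell_s$. In step $\tau$, the maximum of this sum therefore grows by at most $\tau\tilde\ell_\tau(u(q_\tau))$. This is the be-the-leader argument of Kalai and Vempala (2005). By (11), for all $n'\le n$ and all $u$,

$$\sum_{\tau\le n'}\Big(\tau\tilde\ell_\tau(u)-\frac{80H_0m}\kappa\Big)\le0 .$$

By Abel summation, the inequality persists when the terms are weighted by $\psi_\tau$. Substituting $\tilde\ell_\tau(u)\ge\ell_\tau(u)-\frac{(\kappa-1)D}{2\beta}\|u-w\|^2$ completes the proof. ∎

### Proof of Theorem 3

**The sets.** Fix a unit vector $e_0$, and let $\Pi$ be the orthogonal projection onto $e_0^\perp$. For a polytope $\mathcal P\subset e_0^\perp$ containing $0$, put

$$\Phi_{\mathcal P}(x)=\tfrac12\|x\|^2+\operatorname{dist}(\Pi x,\mathcal P),\qquad \mathcal K(\mathcal P)=\{x:\Phi_{\mathcal P}(x)\le\tfrac12\}.$$

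Then $\frac25\mathbb B\subseteq\mathcal K(\mathcal P)\subseteq\mathbb B$.

Take $x,y\in\mathcal K(\mathcal P)$ and $s\in[0,1]$, and put $\epsilon=s(1-s)\|x-y\|^2/2\le1/2$. Strong convexity of $\Phi_{\mathcal P}$ gives $\Phi_{\mathcal P}(sx+(1-s)y)\le\frac12-\epsilon$. Moving a point of $\mathbb B$ by a distance $\zeta\le1$ increases $\Phi_{\mathcal P}$ by at most $3\zeta$. So $\mathcal K(\mathcal P)$ is $\frac13$-strongly convex.

For $w\perp e_0$ with $\|w\|^2\le1/2$, let $z(w)=w+\sqrt{1-\|w\|^2}\,e_0$. This unit vector belongs to $\mathcal K(\mathcal P)$ whenever $w\in\mathcal P$. Moreover, $\|z(w)-z(w')\|^2\le2\|w-w'\|^2$.

**The adversary.** Let $m=\min\{4Q,T\}$ and $B=\lfloor T/m\rfloor\ge T/(8Q)$. Divide the first $mB$ rounds into $m$ blocks of length $B$. Any remaining rounds repeat the last loss.

A block is *dirty* if a call occurs between its first and last decisions, and *clean* otherwise. At most $m/4$ blocks are dirty, because either $m=4Q$ or $B=1$. Group the blocks into consecutive *runs*, ending a run as soon as more than half of its blocks are dirty.

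Suppose block $j$ is the $k$-th block of its run. Put $w_j^-=0$ if $k=1$, and $w_j^-=w_{j-1}$ otherwise. At the first decision of the block, choose a unit vector $\xi_j$ orthogonal to $e_0$, to the earlier $\xi_i$, and to all queries so far. This is possible since $d\ge5Q+1$. Throughout the block, use the loss

$$f^{(j)}(x)=\tfrac12(1-\|x\|^2)+\|x-z(w_j^-)\|^2-\langle\xi_j,x\rangle .$$

It is $1$-strongly convex, and its gradient has norm at most $4$ on $\mathbb B$.

The block is *complete* once its last decision is played. At that moment, set $\delta_j=1/(16k)$ if it is clean and $\delta_j=0$ if it is dirty. Define

$$w_j=w_j^-+\delta_j\xi_j,\qquad \mathcal P_j=\operatorname{conv}\{0,w_1,\dots,w_j\},\qquad\mathcal K_j=\mathcal K(\mathcal P_j),$$

with $\mathcal P_0=\{0\}$. Note that $\|w_j\|^2\le2/16^2$. While exactly $j$ blocks are complete, answer queries using $\mathcal K_j$. The zero query is always answered by $0$.

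**Consistency.** Let $\theta$ be a query answered using $\mathcal K_j$, and let $j'\ge j$. If $i>j$ and $\delta_i\ne0$, then block $i$ is clean. The query thus preceded its first decision, and $\xi_i\perp\theta$.

Let $U$ be the orthogonal projection that removes the directions $\xi_i$ with $j<i\le j'$ and $\delta_i\neq0$. It fixes $w_i$ for $i\le j$, and it sends each later $w_i$ to $w_j$ or to $0$. Hence $U\mathcal P_{j'}\subseteq\mathcal P_j$.

Since $U$ is nonexpansive and commutes with $\Pi$, we get $U\mathcal K_{j'}\subseteq\mathcal K_j\subseteq\mathcal K_{j'}$. Also $\langle\theta,Ux\rangle=\langle\theta,x\rangle$. The answer is therefore correct for $\mathcal K_{j'}$ as well.

Thus every prefix of the interaction is an execution on a valid instance, and the whole interaction is an execution on the fixed set $\mathcal K_m$. Up to the last decision of block $j$, it is also an execution on $\mathcal K_{j-1}$. By admissibility, every decision $x$ in block $j$ lies in $\mathcal K_{j-1}$. As $\xi_j$ is orthogonal to $e_0$ and to $\mathcal P_{j-1}$,

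$$\tfrac12(1-\|x\|^2)\ge\operatorname{dist}(\Pi x,\mathcal P_{j-1})\ge\langle\xi_j,x\rangle .$$

So the learner's loss is nonnegative in every round of every block.

**The interval.** The runs that have ended contain at most $m/2$ blocks in total. Hence the last run has not ended, and it has $n\ge m/2\ge Q/2$ blocks. Let $I$ consist of its rounds, and let $u=z(w_m)\in\mathcal K_m$. If $j$ is its $k$-th block, then

$$f^{(j)}(u)\le2\sum_{k'\ge k}\frac1{(16k')^2}-\delta_j\le\frac1{64k}-\delta_j .$$

At least half of the blocks in every prefix of this run are clean. By Abel summation, its values $\delta_j$ sum to at least $\frac1{32}\sum_{k\le n}1/k$. Using $n+1\ge Q/2+1\ge\sqrt Q$, we conclude that

$$R(I)\ge\frac B{64}\sum_{k\le n}\frac1k\ge\frac{B\ln(n+1)}{64}\ge\frac{T\ln Q}{1024\,Q}.\qquad∎$$

## Conclusion and Future Work

Over a fixed strongly convex set, one linear optimization per round gives regret of order $\sqrt{|I|\log T}$ for convex Lipschitz losses and $\log T$ for strongly convex ones, on all intervals. For strongly convex losses, the dependence on $T$ and on the oracle budget is optimal among deterministic algorithms in high dimension.

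Three questions remain.

- The constant $H$ is polynomial in $D/r$, so earlier static bounds can be smaller for thin sets and short horizons. We do not know the optimal dependence on the geometry.
- Our method uses more arithmetic per round than online Frank–Wolfe. It solves a small convex program, and the base learner of Theorem 2 keeps $O(T\log T)$ experts. It would be useful to reduce this cost at the same regret.
- Theorem 3 does not cover randomized learners.

## References

Abernethy, J.; Lai, K. A.; Levy, K. Y.; and Wang, J.-K. 2018. Faster rates for convex-concave games. *COLT*.

Aggarwal, V. 2026. Sharp oracle–regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.

Bubeck, S. 2015. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning* 8(3–4).

Cutkosky, A.; and Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

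Daniely, A.; Gonen, A.; and Shalev-Shwartz, S. 2015. Strongly adaptive online learning. *ICML*.

Garber, D.; and Hazan, E. 2015. Faster rates for the Frank-Wolfe method over strongly-convex sets. *ICML*.

Garber, D.; and Kretzu, B. 2021. Revisiting projection-free online learning: The strongly convex case. *AISTATS*.

Garber, D.; and Kretzu, B. 2022. New projection-free algorithms for online convex optimization with adaptive regret guarantees. *COLT*.

Grimmer, B.; and Liu, N. 2026. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608v3.

Hazan, E.; Agarwal, A.; and Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

Hazan, E.; and Kale, S. 2012. Projection-free online learning. *ICML*.

Hazan, E.; and Seshadhri, C. 2009. Efficient learning algorithms for changing environments. *ICML*.

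Huang, R.; Lattimore, T.; György, A.; and Szepesvári, C. 2016. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. *NeurIPS*.

Jun, K.-S.; Orabona, F.; Wright, S.; and Willett, R. 2017. Improved strongly adaptive online learning using coin betting. *AISTATS*.

Kalai, A.; and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71(3).

Lu, Z.; Brukhim, N.; Gradu, P.; and Hazan, E. 2023. Projection-free adaptive regret with membership oracles. *ALT*.

Mhammedi, Z. 2022. Exploiting the curvature of feasible sets for faster projection-free online learning. arXiv:2205.11470.

Molinaro, M. 2020. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213.

Pokutta, S. 2026. The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

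Sinha, M. 2026. Lower bounds for linear-oracle online learning. arXiv:2609.38375.

van Erven, T.; and Koolen, W. M. 2016. MetaGrad: Multiple learning rates in online learning. *NeurIPS*.

Wan, Y.; and Zhang, L. 2021. Projection-free online learning over strongly convex sets. *AAAI*.

Wang, G.; Lu, S.; and Zhang, L. 2019. Adaptivity and optimality: A universal algorithm for online convex optimization. *UAI*.

Wang, Y.; et al. 2024. Non-stationary projection-free online learning with dynamic and adaptive regret guarantees. *AAAI*. arXiv:2305.11726.

Weibel, J.; Gaillard, P.; Koolen, W.; and Taylor, A. 2026. An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.

Zhang, L.; Lu, S.; and Zhou, Z.-H. 2018. Adaptive online learning in dynamic environments. *NeurIPS*.

Zhang, L.; Wang, G.; Tu, W.-W.; et al. 2021. Dual adaptivity: A universal algorithm for minimizing the adaptive regret of convex functions. *NeurIPS*. arXiv:1906.10851.

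Zhang, L.; Yang, T.; Jin, R.; and Zhou, Z.-H. 2018. Dynamic regret of strongly adaptive methods. *ICML*.
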